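# Learning from the Informed Bettor: The Exact Cost of Market Making in Spread Betting Markets

Claude

*Autonomous unpublished manuscript*

We determine the optimal regret, including its leading constant, of a market maker who runs a spread betting market without knowing the event outcome distribution. Anonymous bets come from a crowd of myopic bettors and possibly from an informed bettor, who is patient, may bluff, and has no budget constraint. With commission rate $c$, the optimal $T$-period regret against the crowd alone is asymptotic to $(1-c/2)\log T$. We show that a Bayesian policy with a nonparametric prior guarantees this rate even when the informed bettor is present, keeps his profit bounded, and drives the spread line to the true median. We then show that his presence lets the market maker do better. If the lowest feasible line lies below all possible outcomes and he maximizes his expected profit, the optimal constant is $\min\{1-c/2,\ c/(4\mathsf H)\}$, where $\mathsf H$ is the entropy of a coin with bias $1/(2-c)$. At the customary 11-to-10 odds, this constant is 29 times smaller. One deterministic policy attains both constants without knowing whether the informed bettor exists.

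*Key words*: sequential learning, market making, spread betting, market manipulation, information elicitation, regret lower bounds

---

## 1. Introduction

### 1.1. Background and Overview

In a spread betting market, a market maker ("she") posts a cutoff, called the spread line, for an uncertain quantity such as the winning margin in a game. She accepts wagers on either side at fixed odds. The best line is the median of the quantity. If she does not know the median, she must infer it from the bets, and this exposes her to a better informed bettor ("he") who may bet on the wrong side to mislead her.

Birge, Feng, Keskin, and Schultz (2021), henceforth BFKS, formulate this problem. They ask how she should move the lines, how much her ignorance costs, and whether the market becomes efficient. In their model, the outcome distribution is one of two known candidates. They prove that Bayesian policies on these two candidates suffer linear regret when the commission is small. They then design inertial policies, which drive the informed bettor out of the market and have regret $O(\log T)$.

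We answer the same questions when neither the median nor the shape of the distribution is known. In this setting, driving the informed bettor out is not optimal.

To see why, note that pricing $T$ bets well requires locating the median to within about $T^{-1/2}$. This amounts to acquiring $\frac12\log T$ nats of information, and there are two suppliers.

- The crowd is informative only when the line is wrong. If the two sides' winning probabilities differ by $g$, a myopic bet reveals about $g^2/2$ nats and costs the market maker $(1-c/2)g^2$.
- An informed bettor who breaks even costs her only the commission $c/2$ that she would otherwise earn on each bet. To break even he must win a fraction $1/(2-c)$ of his bets, which leaves him free to convey almost one bit per bet.

The second supplier is far cheaper, but buying from him is difficult. The market maker cannot tell which bets are his, or whether he is present. He can let the crowd speak in his place. A false message also creates a mispricing that he can exploit without limit. We show that none of these obstacles affects the leading term of the regret.

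### 1.2. Summary of Results and Main Contributions

We first study the *median policy* (MP), which quotes the posterior predictive median under a nonparametric prior and ignores the informed bettor. Under MP, his expected profit is bounded. If his expected losses are also bounded, the line converges to the true median and the regret is at most $(1-c/2+o(1))\log T$ (Theorem 1). Thus, the failure of Bayesian policies in BFKS comes from their two-point prior.

We then construct the *consulting policy* (CP). It lets the informed bettor encode the digits of the median in break-even bets, and it rewards him when later trading confirms them. Against every profit-maximizing response, its regret is at most $(c/(4\mathsf H)+o(1))\log T$. If he is absent, it retains the regret guarantee of MP (Theorem 2).

Finally, we prove matching lower bounds for every policy, at almost every value of the median and for every shape (Theorem 3). Corollary 1 combines these results as follows.

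| Market participants | Optimal coefficient of $\log T$ | Value at $c=1/11$ |
|---|---|---|
| Myopic bettors only | $1-c/2$ | $0.9545$ |
| Myopic bettors and a profit-maximizing informed bettor | $\min\{1-c/2,\ c/(4\mathsf H)\}$ | $0.0328$ |

The second row is exact when the outcome cannot fall below the lowest feasible line. If it can do so with a small probability, our two bounds differ by a factor that tends to one as this probability vanishes.

### 1.3. Literature Review

**Bookmaking and pricing against strategic agents.** We use the market of BFKS, which is the closest work. Bhatt et al. (2025) and Tal and Sabag (2025) solve odds-setting games with fully adversarial bets and outcomes, in which the penalty is of order $\sqrt T$. Zhu et al. (2024) study a bookmaker who learns from Kelly bettors. In posted-price selling, a perfectly patient buyer forces linear regret (Amin et al. 2013). In our setting, a perfectly patient agent lowers regret below what is statistically possible without him.

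**Learning a median from binary responses.** Without the informed bettor, the problem is one of stochastic root finding, and $1-c/2$ corresponds to the classical cost constant of Lai and Robbins (1979). Cesari and Colomboni (2024) obtain $O(\log^2T)$ regret for the same loss over the different class of Lipschitz distribution functions. Querying a posterior median goes back to Horstein (1963); see also Chakraborty et al. (2011) and Frazier et al. (2019). None of these papers has a strategic participant.

**Sources of our techniques.** Lemma 1 is an instance of defensive forecasting (Vovk et al. 2005). The scaled-down hypotheses in our prior act like the mixed learning rates of Koolen and van Erven (2015), and Lemma 3 follows the usual redundancy bound for Bayesian mixtures (Clarke and Barron 1990). Our lower bound adapts the almost-everywhere argument of Rissanen (1984), and its constant has the form of an inverse capacity per unit cost (Verdú 1990). Conceding profit to informed traders in order to learn from them appears in Benveniste and Spindt (1989) and Leach and Madhavan (1993). Rewarding agreement with other participants is the idea behind peer prediction (Miller et al. 2005).

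## 2. Problem Formulation

### 2.1. Universal Notations

Logarithms are natural, $x^+=\max\{x,0\}$, and $x^-=\max\{-x,0\}$. For $\pm1$-valued random variables with means $x$ and $y$, the Kullback–Leibler divergence and the entropy are

$$D(x\|y)=\tfrac{1+x}{2}\log\tfrac{1+x}{1+y}+\tfrac{1-x}{2}\log\tfrac{1-x}{1-y},\qquad H(x)=\log 2-D(x\|0).$$

The series $D(x\|0)=\sum_{j\ge1}x^{2j}/(2j(2j-1))$ and the chi-squared bound give

$$\frac{x^2}{2}\le D(x\|0)\le \frac{x^2}{2}+\Big(\log2-\frac12\Big)x^4\le x^2\log 2,\qquad D(x\|y)\le\frac{(x-y)^2}{1-y^2}.\tag{2.1}$$

The constant $C$ may change from line to line. It may depend on the commission rate, the noise distribution, the policy parameters, and any displayed subscript. It never depends on the median, the period, the epoch, or the bettor's strategy.

### 2.2. Spread Betting Market

**Organization of the market.** The event outcome $X$ has distribution function $F(s)=\Phi(s-m)$, where $m$ is the median and $\Phi$ is the noise distribution. We scale the interval of feasible lines to $[0,1]$. In period $t$, the market maker quotes $s_t\in[0,1]$ and receives one bet $d_t\in\{-1,+1\}$. The bettor gains $1-c$ if $(X-s_t)d_t>0$ and loses $1$ otherwise, where $c\in(0,1)$. Define

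$$g(s)=1-2F(s),\qquad \lambda=1-\frac c2,\qquad \gamma=\frac{c}{2-c}.$$

We call $g(s)$ the *edge* at line $s$. A bet $d$ at this line has expected profit $\lambda(d\,g(s)-\gamma)$. The break-even winning probability is $(1+\gamma)/2=1/(2-c)$, so the constant $\mathsf H$ above equals $H(\gamma)$.

**Bettors.** The informed bettor knows $F$, but not $X$. After seeing the history and $s_t$, he chooses $a_t\in\{-1,0,+1\}$, possibly at random. If $a_t\ne0$, then $d_t=a_t$. If $a_t=0$, a myopic bettor draws a fresh independent signal from $F$ and bets $+1$ exactly when it exceeds $s_t$. In that case, $d_t$ has conditional mean $g(s_t)$. We write $\xi$ for the informed bettor's strategy and $\xi_\emptyset$ for the strategy of never betting, which represents his absence.

**Market maker's policy.** A policy $\pi$ is a possibly randomized rule that maps past lines and bets to the next line. It may depend on $c$, but not on $m$, $\Phi$, $T$, or the actions $a_t$. The market maker commits to it publicly. The policies that we construct are deterministic.

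### 2.3. Profit, Regret, and Best Responses

Given $\pi$, $\xi$, and $F$, let

$$\begin{aligned}
U(T)&=\mathbb E\sum_{t\le T}\mathbb I\{a_t\neq0\}\,(a_tg(s_t)-\gamma),\\
N(T)&=\mathbb E\sum_{t\le T}\mathbb I\{a_t\ne0\},\qquad Q(T)=\mathbb E\sum_{t\le T}\mathbb I\{a_t=0\}\,g(s_t)^2 .
\end{aligned}$$

The informed bettor's expected profit is $V(T)=\lambda U(T)$. As in BFKS, the regret $\Delta(T)$ is the clairvoyant profit $cT/2$ minus the market maker's expected profit. Since $\lambda\gamma=c/2$,

$$\Delta(T)=\lambda\,\mathbb E\sum_{t\le T}d_t\,g(s_t)=\lambda\big[U(T)+\gamma N(T)+Q(T)\big].\tag{2.2}$$

We add the superscripts $\pi,\xi$ when needed.

A *$T$-period best response* maximizes $V(T)$; one exists by backward induction. We write $V^*(T)\ge0$ for the maximum and call $\sigma(T)=V^*(T)-V(T)$ the *shortfall* of a strategy.

BFKS instead let the informed bettor maximize his limiting total profit when its supremum is finite, and his long-run average profit otherwise. Theorem 1 covers both criteria. Theorem 2 needs the finer notion of shortfall, because a long-run average does not distinguish a slowly growing profit from no profit.

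### 2.4. Assumptions and Discussions

**ASSUMPTION 1.** *The median $m$ lies in $[0,1]$. The function $\Phi$ is continuous, satisfies $\Phi(0)=\frac12$, and is differentiable at $0$ with $\Phi'(0)>0$.*

This assumption holds throughout. Unlike BFKS, we do not assume that the noise is known, symmetric, or smooth, or that $m$ takes only two values.

## 3. Success of a Bayesian Policy with a Rich Prior

### 3.1. Preliminaries

Let $\Psi$ be the countable set of continuous, nonincreasing, piecewise linear functions $\psi:[-1,1]\to(-1,1)$ that satisfy $\psi(0)=0$ and have finitely many knots, all with rational positions and values. Fix weights $w_\psi>0$ that sum to one.

A pair $(\psi,x)\in\Psi\times[0,1]$ represents the hypothesis that $g(s)=\psi(s-x)$. Its likelihood relative to fair coin flips is

$$W_t(\psi,x)=\prod_{i\le t}\big(1+d_i\,\psi(s_i-x)\big),\qquad W_0=1 .$$

**Definition of the median policy.** Let $\mu$ be a probability measure on $[0,1]$. The policy $\mathrm{MP}(\mu)$ quotes the line $s_t\in[0,1]$ that solves

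$$\sum_{\psi\in\Psi}w_\psi\int\psi(s_t-x)\,W_{t-1}(\psi,x)\,\mu(dx)=0.\tag{3.1}$$

As a function of $s_t$, the left side is continuous, nonnegative at $0$, and nonpositive at $1$. It is strictly decreasing because $\Psi$ contains strictly decreasing functions. Hence, the solution exists and is unique. It is the posterior predictive median of a market maker with prior $w\otimes\mu$ who believes that every bet is myopic.

### 3.2. Performance of the Median Policy

The proof of the next theorem is in Appendix B.

**THEOREM 1.** *Suppose that the market maker uses $\mathrm{MP}(\mu)$ with $\mu$ uniform on $[0,1]$. For every $c\in(0,1)$, every $F$, and every strategy $\xi$, the following hold.*

(T1:1) (bounded profit) $V(T)+\frac c4N(T)\le C$ for all $T$.

(T1:2) (regret) For all $\varepsilon>0$ and all $T$,
$$\Delta(T)\le\big(1-\tfrac c2+\varepsilon\big)\log T+C_\varepsilon\big(1+V(T)^-\big).$$

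(T1:3) (market efficiency) If $\inf_TV(T)>-\infty$, then $s_t\to m$ almost surely, and
$$\sum_{t\le T}\mathbb E(s_t-m)^2\le\frac{(1+o(1))\log T}{4F'(m)^2}.$$

The theorem does not require the informed bettor to optimize. It suffices that he avoids unbounded expected losses. The rate in (T1:3) is the accumulated asymptotic variance of the sample median of the myopic bettors' signals, which the market maker never observes.

### 3.3. On the Resistance to Manipulation (Theorem 1)

Under (3.1), the market maker regards each bet as a fair coin flip. Consequently, no sequence of bets can change the total likelihood, and this limits the likelihood of each hypothesis.

**LEMMA 1.** *(conservation of likelihood) Under $\mathrm{MP}(\mu)$, for every bet sequence, every $n$, every $\psi\in\Psi$, and every interval $I\subset[0,1]$ with $\mu(I)>0$,*

$$\frac1{\mu(I)}\int_I\sum_{t\le n}\log\big(1+d_t\psi(s_t-x)\big)\,\mu(dx)\le\log\frac1{w_\psi\,\mu(I)}.$$

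We apply this lemma to two hypotheses. The first is a faded copy of the truth, close to $\eta g$ for a small $\eta>0$. Each informed bet raises its log-likelihood by about $\eta a_tg(s_t)$, and myopic bets do not lower it on average. A large informed profit would therefore give this hypothesis a posterior probability above one. The two-point prior of BFKS contains no such hypothesis.

**LEMMA 2.** *(informed bets) Suppose that $\mu$ dominates one half of Lebesgue measure on $[0,1]$. For every rational $\eta\in(0,\gamma/4]$, every strategy, and every $n$,*

$$U(n)+\frac\gamma2N(n)+\eta^2\,\mathbb E\sum_{t\le n}\mathbb I\{a_t=0,\ |g(s_t)|\ge2\eta\}\le C_\eta,$$

*where $C_\eta$ does not depend on $\mu$.*

The second hypothesis is a close copy of the truth. It gains about $g(s_t)^2/2$ from each myopic bet.

**LEMMA 3.** *(myopic bets) For every $\varepsilon>0$, every $\mu$, every strategy, and every $n$,*

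$$Q(n)\le(2+\varepsilon)\log\frac1{\mu([m-n^{-1/2},\,m+n^{-1/2}])}+C_\varepsilon\big(1+N(n)\big),$$

*where $C_\varepsilon$ does not depend on $\mu$.*

Lemma 3 shows that the $\log T$ term comes entirely from the diffuseness of $\mu$. The next section obtains a concentrated $\mu$ from the informed bettor.

## 4. Hiring the Informed Bettor with a Consulting Policy

### 4.1. Preliminaries

The policy has one parameter, $\theta\in[\gamma,\sqrt\gamma]$, and the main case is $\theta=\gamma$. For $k\ge0$, define

$$\begin{gathered}
\delta_k=2^{-k^2},\qquad \rho_k=(k+1)^3\delta_k,\qquad B_k=\lceil k^{3/4}\rceil,\\
b_k=\Big\lceil\sqrt k+\frac2{1-\theta}\Big\rceil,\qquad p_k=\Big\lceil\frac{1+\theta}2\,b_k\Big\rceil .
\end{gathered}$$

These choices ensure that $1\le p_k\le b_k-1$.

**The code.** The policy runs in epochs $k=1,2,\dots$. Epoch $k$ starts from an estimate $y_{k-1}\in[0,1]$, with $y_0=\frac12$. Its *candidates* are the projections onto $[0,1]$ of the points $y_{k-1}+j\delta_k$, where $j$ is an integer with $|j|\le\rho_{k-1}/\delta_k$. There are $M_k=k^34^k+1$ such integers.

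A *block* consists of $b_k$ consecutive bets. It is *valid* if exactly $p_k$ of them are positive. Let $\ell_k$ be the least integer with $\binom{b_k}{p_k}^{\ell_k}\ge M_k$. Fix a decoding map from the sequences of $\ell_k$ valid blocks onto the indices $j$.

**Definition of the consulting policy.** Epoch $k$ of $\mathrm{CP}(\theta)$ has three stages.

1. *Report stage.* Quote the line $0$ and read the bets block by block. At the end of the first invalid block, stop and set $\hat m_k=y_{k-1}$. If instead $\ell_k$ valid blocks arrive, stop and let $\hat m_k$ be the candidate that they encode.

2. *Trading stage.* Let $\nu_k$ be the probability measure on $[0,1]$ with density proportional to $1/(\delta_k+|x-\hat m_k|)$. Let $\mu_k$ be the equal mixture of $\nu_k$ and the uniform distribution. Run a fresh copy of $\mathrm{MP}(\mu_k)$ for $\delta_k^{-2}=4^{k^2}$ periods, and let $y_k$ be the average of the lines that it quotes.

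3. *Bonus stage.* If $|\hat m_k-y_k|\le\rho_k$, quote the line $0$ for $B_k$ periods. Otherwise, skip this stage.

The *truthful strategy* $\xi^\circ$ encodes a candidate nearest to $m$ in each report stage, waits during each trading stage, and bets $+1$ throughout each bonus stage. It does not depend on $T$.

### 4.2. Performance of the Consulting Policy

The proof of the next theorem is in Appendix C.

**THEOREM 2.** *Suppose that the market maker uses $\mathrm{CP}(\theta)$ with $\theta\in[\gamma,\sqrt\gamma]$. For every $F$ with $\theta g(0)\ge\gamma$ and all $T\ge2$, the following hold.*

(T2:1) (regret against an optimizing bettor) For every strategy,
$$\Delta(T)\le\frac{\lambda\theta}{2H(\theta)}\log T+C(\log T)^{7/8}+C(\log T)^{1/8}\sigma(T).$$

(T2:2) (near-optimality of truthful reporting) Under $\xi^\circ$, we have $\sigma(T)=O\big((\log T)^{3/4}\big)$ and $V(T)=\Omega\big((\log T)^{7/8}\big)$.

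(T2:3) (absent informed bettor) Under $\xi_\emptyset$, we have $\Delta(T)\le(1-\frac c2+o(1))\log T$.

(T2:4) (arbitrary behavior) For every strategy, $\Delta(T)\le C\big(\log T+V(T)^-\big)$.

If $F(0)=0$, we may take $\theta=\gamma$, and the leading coefficient in (T2:1) is $c/(4H(\gamma))$. This coefficient applies to every $T$-period best response, however ties are broken. By (T2:2), it also applies to any strategy that earns at least as much as $\xi^\circ$.

A larger $\theta$ accommodates unbounded noise. For example, if $c=1/11$ and the market maker knows only that $F(0)\le0.01$, then $\theta=\gamma/0.98$ gives the coefficient $0.0335$ in place of $0.0328$.

### 4.3. On the Informed Bettor's Incentives (Theorem 2)

Consider the case $F(0)=0$ and $\theta=\gamma$. Three features of CP make an accurate report attractive.

First, every complete report earns him the same amount, which is nearly zero per bet. A valid block contains just enough winning bets to cover its losing bets. He gains nothing by leaving part of the report to the crowd, because the crowd places only the winning bets.

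Second, a false report has little trading value. By Lemma 2, the uniform half of $\mu_k$ limits his trading profit to a constant per epoch, whatever he reports.

Third, the bonus is hard to obtain with a false report. The average line $y_k$ stays close to $m$ unless he bets heavily during the trading stage, and each such bet lowers the bound on his profit.

His possible gain from misbehaving in epoch $k$ is of order $k^{1/2}$, while the information in the report is worth order $k$ to the market maker. The bonus $k^{3/4}$ lies between these scales. It dominates his decision without affecting her leading cost.

## 5. Optimality of the Two Constants

Define

$$\kappa(c)=\min\Big\{1-\frac c2,\ \frac{c}{4H(\gamma)}\Big\}.$$

The second term is the smaller one for all $c\le0.85$. The proof of the next theorem is in Appendix D.

**THEOREM 3.** *For every $c\in(0,1)$ and every policy $\pi$, there is a Lebesgue null set $\mathcal N\subset[0,1]$ such that the following hold for every $F$ whose median lies outside $\mathcal N$.*

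(T3:1) (myopic bettors only) $\displaystyle\liminf_{T\to\infty}\Delta^{\pi,\xi_\emptyset}(T)/\log T\ge1-\tfrac c2$.

(T3:2) (with an informed bettor) If the strategies $\xi_T$ satisfy $V^{\pi,\xi_T}(T)^-=o(\log T)$, then $\displaystyle\liminf_{T\to\infty}\Delta^{\pi,\xi_T}(T)/\log T\ge\kappa(c)$.

An exceptional set is unavoidable, since always quoting $\frac12$ has zero regret when $m=\frac12$. Statement (T3:2) allows the informed bettor to cooperate fully with the market maker, subject only to breaking even. Hence, CP obtains from a self-interested bettor the best rate that she could obtain from such a partner.

**COROLLARY 1.** *(exact cost of market making) Let $\mathcal F_0$ be the class of distributions that satisfy Assumption 1 and $F(0)=0$. For every $c\in(0,1)$ and every selection $\xi_T^*$ of $T$-period best responses,*

$$\min_\pi\sup_{F\in\mathcal F_0}\limsup_{T\to\infty}\frac{\Delta^{\pi,\xi_\emptyset}(T)}{\log T}=1-\frac c2,\qquad
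\min_\pi\sup_{F\in\mathcal F_0}\limsup_{T\to\infty}\frac{\Delta^{\pi,\xi^*_T}(T)}{\log T}=\kappa(c).$$

*One deterministic policy attains both minima.*

*Proof.* For the lower bounds, apply Theorem 3 to the uniform distribution on $[0,2m]$ with $m\in(0,1)\setminus\mathcal N$, and recall that $V^*(T)\ge0$. For the upper bounds, use $\mathrm{CP}(\gamma)$ and Theorem 2 if $\kappa(c)<1-c/2$. Otherwise, use MP and Theorem 1. ∎

## 6. Concluding Remarks

In this market, the threat of manipulation adds nothing to the leading term of the regret, even when the outcome distribution is unknown. At all realistic commission rates, a profit-maximizing informed bettor makes that term strictly smaller.

These results are asymptotic. The lower-order terms of CP decay slowly relative to $\log T$, and we have not addressed efficient computation of (3.1). In addition, CP repeatedly returns to the line $0$, so the almost sure convergence in (T1:3) is a property of MP only. Our lower bounds use a continuum of medians and do not address the two-candidate model of BFKS.

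Several questions remain open. We do not know the exact constant when $F(0)$ is positive and unknown, or when the policy must keep the informed bettor's total profit bounded. In the latter case, Theorems 1 and 3 place it between $\kappa(c)$ and $1-c/2$. It would also be useful to know how much of the gain survives when myopic bettors can interrupt a report, or when several informed bettors compete for the bonus.

---

## Appendix A: Facts Related to Problem Inputs (Assumption 1)

Let $\phi(u)=1-2\Phi(u)$ for $u\in[-1,1]$, so that $g(s)=\phi(s-m)$. The function $\phi$ is nonincreasing, with $\phi(0)=0$ and $\phi'(0)<0$. Hence, there is $\alpha>0$ such that $|\phi(u)|\ge\alpha|u|$ on $[-1,1]$. Since $|g|\le1$,

$$\alpha^2\sum_{t\le n}\mathbb E(s_t-m)^2\le\sum_{t\le n}\mathbb E\,g(s_t)^2\le Q(n)+N(n).\tag{A.1}$$

**LEMMA A.1.** *(relative approximation) For every $\zeta\in(0,\frac12)$, there is $\psi\in\Psi$ such that $1-2\zeta\le\psi(u)/\phi(u)\le1-\zeta$ for all $u\neq0$.*

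*Proof.* Let $\phi_n$ be the linear interpolant of $\phi$ at the multiples of $1/n$. We first show that $\phi_n/\phi\to1$ uniformly on $[-1,1]\setminus\{0\}$.

Given $\varepsilon\in(0,1)$, choose $u_0\in(0,\frac12]$ such that $\phi(u)/(\phi'(0)u)\in[1-\varepsilon,1+\varepsilon]$ for $0<|u|\le2u_0$. The resulting bounds on $\phi$ are linear on each side of the knot $0$. Thus, $\phi_n$ obeys the same bounds on $0<|u|\le u_0$ when $n\ge1/u_0$. On $|u|\ge u_0$, we have $|\phi|\ge\alpha u_0$, and $\phi_n\to\phi$ uniformly. This proves the claim.

Now take $(1-\frac32\zeta)\phi_n$ with $n$ large, and round its knot values toward zero to multiples of $1/n'$. Rounding preserves monotonicity and the value at $0$. The finitely many other knot values are nonzero, so the relative rounding error tends to zero uniformly as $n'\to\infty$. ∎

**LEMMA A.2.** *(approximation that tolerates shifts) For every rational $\eta\in(0,1)$, there are $\psi\in\Psi$ and $r\in(0,1]$, depending only on $\eta$ and $\Phi$, with the following property. If $s,x\in[0,1]$ and $|x-m|\le r$, then $\psi(s-x)$ lies between $0$ and $g(s)$, and $|\psi(s-x)-g(s)|\le\eta$.*

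*Proof.* Lemma A.1 gives $\psi_0\in\Psi$ with $|\psi_0-\phi|\le\eta/4$. Choose $r$ so that $\phi$ varies by at most $\eta/4$ over distances up to $r$. Then $|\psi_0(s-x)-g(s)|\le\eta/2$. The function $\psi=\operatorname{sign}(\psi_0)\,(|\psi_0|-\eta/2)^+$ belongs to $\Psi$ and has both properties. ∎

## Appendix B: On the Success of the Median Policy (Theorem 1)

*Proof of Lemma 1.* Let $S_t=\sum_\psi w_\psi\int W_t(\psi,x)\,\mu(dx)$. The increment $S_t-S_{t-1}$ equals $d_t$ times the left side of (3.1), so $S_n=S_0=1$. All terms are positive, and therefore $w_\psi\int_IW_n(\psi,x)\,\mu(dx)\le1$. Divide by $w_\psi\mu(I)$, take logarithms, and apply Jensen's inequality. ∎

*Proof of Lemma 2.* Take $\psi$ and $r$ from Lemma A.2, and let $I=[m-r,m+r]\cap[0,1]$. Then $\mu(I)\ge r/2$ and $\eta\psi\in\Psi$. Fix $x\in I$, and write $h_t=\psi(s_t-x)$ and $g_t=g(s_t)$. We use the inequality $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$.

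If $a_t\ne0$, then

$$\log(1+\eta d_th_t)\ge\eta(a_tg_t-2\eta)\ge\eta\big(a_tg_t-\gamma+\tfrac\gamma2\big).$$

If $a_t=0$, then, because $0\le h_t^2\le g_th_t$, the conditional mean of $\log(1+\eta d_th_t)$ is at least

$$\eta g_th_t-\eta^2h_t^2\ge\tfrac\eta2\,g_th_t\ge\eta^3\,\mathbb I\{|g_t|\ge2\eta\}.$$

Sum over $t$, take expectations, and average over $x\in I$. Lemma 1, applied to $\eta\psi$, gives the result with $C_\eta=\eta^{-1}\log\big(2/(r\,w_{\eta\psi})\big)$. ∎

*Proof of Lemma 3.* Choose $\zeta\in(0,\frac1{16})$ with $(\frac12-8\zeta)^{-1}\le2+\varepsilon$. Take $\psi$ from Lemma A.1, and let $L$ be its Lipschitz constant. Let $I=[m-n^{-1/2},m+n^{-1/2}]\cap[0,1]$; we may assume that $\mu(I)>0$. For $x\in I$, the number $h_t=\psi(s_t-x)$ satisfies

$$|h_t|\le1-\zeta,\qquad |g_t-h_t|\le2\zeta|g_t|+Ln^{-1/2}.$$

If $a_t\ne0$, then $\log(1+d_th_t)\ge\log\zeta$. If $a_t=0$, then by (2.1) the conditional mean of $\log(1+d_th_t)$ is

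$$D(g_t\|0)-D(g_t\|h_t)\ge\frac{g_t^2}2-\frac{(g_t-h_t)^2}{\zeta}\ge\Big(\frac12-8\zeta\Big)g_t^2-\frac{2L^2}{\zeta n}.$$

Summing, averaging over $x$, and applying Lemma 1, we obtain

$$\Big(\frac12-8\zeta\Big)Q(n)\le\log\frac1{w_\psi\,\mu(I)}+\frac{2L^2}\zeta+N(n)\log\frac1\zeta.$$

Dividing by $\frac12-8\zeta$ completes the proof. ∎

*Proof of Theorem 1.* Multiplying Lemma 2 by $\lambda$ gives (T1:1). It follows that $U(T)\le C$ and $N(T)\le C(1+V(T)^-)$. For uniform $\mu$, Lemma 3 gives

$$Q(T)\le(1+\tfrac\varepsilon2)\log T+C_\varepsilon(1+N(T)).\tag{B.1}$$

Substituting these bounds into (2.2) proves (T1:2).

Now suppose that $V$ is bounded below. Then $N$ is bounded. By Lemma 2, for every small rational $\eta$, the expected number of periods with $|g(s_t)|\ge2\eta$ is finite. Hence, $g(s_t)\to0$ and $s_t\to m$ almost surely.

In all other periods, $|s_t-m|\le2\eta/\alpha$. Given $\varepsilon>0$, differentiability at $m$ lets us choose $\eta$ so small that $(s_t-m)^2\le(1+\varepsilon)g(s_t)^2/(4F'(m)^2)$ in those periods. Combining this with (A.1) and (B.1), and letting $\varepsilon\downarrow0$, proves (T1:3). ∎

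## Appendix C: Performance Analysis of the Consulting Policy (Theorem 2)

Write $G=g(0)$. The hypotheses imply that $\theta G\ge\gamma$ and $G\ge\sqrt\gamma>\gamma$. In this appendix, profits and regrets are measured in units of $\lambda$.

### C.1. The Report Stage

Let $u_k=G(2p_k-b_k)-\gamma b_k$ be the profit from placing one valid block. Since

$$\theta b_k\le2p_k-b_k\le\theta b_k+2,\tag{C.1}$$

and $p_k<b_k$, we have $0\le u_k\le b_k$.

**LEMMA C.1.** *The report stage of epoch $k$ has the following properties.*

(a) $\ell_k=O(\sqrt k)$ and $\ell_kb_k=k\log4/H(\theta)+O\big(\sqrt k\log(k+1)\big)$.

(b) *Under every strategy, the informed bettor's expected profit in the stage is at most $\ell_ku_k+b_k$.*

(c) *Over any initial segment of the stage, $\sum_td_tg(s_t)\le\theta\ell_kb_k+2\ell_k+b_k$.*

(d) *Under $\xi_\emptyset$, the expected length of the stage is $O(\sqrt k)$.*

*Proof.* By Stirling's formula and (C.1), $\log\binom{b_k}{p_k}=b_kH(\theta)+O(\log b_k)$. Also, $\log M_k=k\log4+O(\log(k+1))$ and $b_k=\Theta(\sqrt k)$. These facts give (a).

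In a myopic period of this stage, $d_tG-\gamma$ has conditional mean $G^2-\gamma\ge0$. Therefore, the informed bettor's expected profit is at most the expected sum of $d_tG-\gamma$ over *all* periods of the stage. There are at most $\ell_k$ valid blocks, each contributing $u_k\ge0$ to this sum. There is at most one invalid block, contributing at most $b_k$. This proves (b).

For (c), each valid block contributes at most $\theta b_k+2$ by (C.1). At most one block in the segment is invalid or incomplete.

Under $\xi_\emptyset$, the blocks are independent. Each is valid with probability at most $\max_{0\le z\le1}\binom{b_k}{p_k}z^{p_k}(1-z)^{b_k-p_k}$, which tends to zero by Stirling's formula. The expected number of blocks is therefore bounded in $k$, which proves (d). ∎

### C.2. The Trading Stage

Let $U_k$, $N_k$, and $Q_k$ be the expected contributions of the trading stage of epoch $k$ to $U$, $N$, and $Q$. Set $N_0=0$. Let $q_k$ be the probability that the bonus stage of epoch $k$ is skipped.

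**LEMMA C.2.** *For every strategy, every $k\ge1$, and every $\varepsilon>0$, the following hold.*

(a) $U_k+\frac\gamma2N_k\le C$.

(b) $\mathbb E(y_k-m)^2\le C\delta_k^2(k^2+N_k)$.

(c) $Q_k\le(2+\varepsilon)\,q_k\,k\log4+C_\varepsilon\big(\log(k+1)+N_{k-1}+N_k\big)$.

*Proof.* Conditional on everything that precedes the stage, $\mu_k$ is fixed and the informed bettor plays some strategy against $\mathrm{MP}(\mu_k)$. Lemmas 2 and 3 therefore apply conditionally, and Lemma 2 gives (a).

Let $z(x)=\log(1+|x|)$, which is subadditive, and define

$$Z_k=z\Big(\frac{\hat m_k-m}{\delta_k}\Big),\qquad Y_k=z\Big(\frac{y_k-m}{\delta_k}\Big).$$

The normalizing integral of $\nu_k$ is at most $2\log(1+1/\delta_k)\le3k^2$. The interval $I=[m-\delta_k,m+\delta_k]\cap[0,1]$ has length at least $\delta_k$, and $\delta_k+|x-\hat m_k|\le2\delta_ke^{Z_k}$ for $x\in I$. Thus, $\mu_k(I)\ge e^{-Z_k}/(12k^2)$. Lemma 3 with $n=\delta_k^{-2}$ yields

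$$Q_k\le(2+\varepsilon)\,\mathbb EZ_k+C_\varepsilon\big(\log(k+1)+N_k\big).\tag{C.2}$$

Since $Z_k\le z(2^{k^2})\le2k^2$, we have $Q_k\le C(k^2+N_k)$. By Jensen's inequality and (A.1), $\mathbb E(y_k-m)^2\le\delta_k^2\alpha^{-2}(Q_k+N_k)$. This proves (b).

By (b) and Jensen's inequality, $\mathbb EY_k\le C(\log(k+1)+N_k)$ for $k\ge1$. Also, $Y_0\le\log2$. If the bonus is awarded, then $|\hat m_k-y_k|\le\rho_k$, and so

$$Z_k\le Y_k+z\big((k+1)^3\big).$$

Whether or not it is awarded, $|\hat m_k-y_{k-1}|\le\rho_{k-1}$. Since $\delta_{k-1}/\delta_k\le4^k$,

$$Z_k\le k\log4+z\Big(\frac{\hat m_k-m}{\delta_{k-1}}\Big)\le k\log4+Y_{k-1}+z(k^3).$$

Using the first bound when the bonus is awarded and the second otherwise, we obtain

$$\mathbb EZ_k\le q_k\,k\log4+\mathbb EY_{k-1}+\mathbb EY_k+z\big((k+1)^3\big).$$

Substituting into (C.2) proves (c). ∎

### C.3. Main Body of the Proof of Theorem 2

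Let $K$ be the least positive integer with $4^{K^2}\ge T$. Period $T$ falls in one of the first $K$ epochs, and $K^2\log4=\log T+O(K)$. We may assume that $T$ is large, because bounded values of $T$ are absorbed into the constants. Define

$$A_K=\sum_{k\le K}\big[\ell_ku_k+(G-\gamma)B_k\big].$$

Then $A_K=\Omega(K^{7/4})$ and, by Lemma C.1(a), $A_K=O(K^2)$.

*Step 1: profit of an arbitrary strategy.* Fix a strategy and modify it so that it never bets after period $T$. This does not change $V(T)$, $\sigma(T)$, or $\Delta(T)$. Now $U(T)$ equals the total expected profit over the first $K$ epochs. A bonus period yields at most $G-\gamma$. Lemmas C.1(b) and C.2(a) therefore give

$$U(T)\le A_K+CK^{3/2}-\sum_{k\le K}\Big[\frac\gamma2N_k+(G-\gamma)B_kq_k\Big].\tag{C.3}$$

*Step 2: profit of the truthful strategy.* Consider the unmodified strategy $\xi^\circ$, for which $N_k=0$. If $|y_{k-1}-m|\le\rho_{k-1}$, then $|\hat m_k-m|\le\delta_k\le\rho_k/2$. If also $|y_k-m|\le\rho_k/2$, the bonus is awarded. We have $|y_0-m|\le\rho_0$. Hence, Lemma C.2(b) and Markov's inequality show that $q_k\le Ck^{-4}$, so that $\sum_kB_kq_k\le C$.

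Epoch $k$ lasts at most $4^{k^2}+Ck$ periods. Thus, the first $K-2$ epochs always end before period $4^{(K-1)^2}<T$. From then until period $T$, complete blocks and bonus bets have nonnegative profit, and one incomplete block loses at most $2b_K$. The last two terms of $A_K$ are $O(K)$. Consequently,

$$U^{\xi^\circ}(T)\ge A_K-CK.\tag{C.4}$$

Inequality (C.3) implies $V^*(T)/\lambda\le A_K+CK^{3/2}$. Together with (C.4), this proves (T2:2).

*Step 3: consequences of a small shortfall.* Return to the strategy of Step 1. It satisfies $U(T)\ge U^{\xi^\circ}(T)-\sigma(T)/\lambda$. Comparing (C.3) with (C.4) gives

$$\sum_{k\le K}\big(N_k+k^{3/4}q_k\big)\le C\big(K^{3/2}+\sigma(T)\big).\tag{C.5}$$

*Step 4: regret.* Let $\mathcal R$ be the expected sum of $d_tg(s_t)$ over the report periods up to $T$. By Lemma C.1(a) and (c),

$$\mathcal R\le\frac{\theta}{2H(\theta)}\log T+O(K^{3/2}\log K).\tag{C.6}$$

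The bonus stages contribute at most $\sum_{k\le K}B_k=O(K^{7/4})$ to the regret. By the decomposition in (2.2), the trading stage of epoch $k$ contributes at most $U_k+\gamma N_k+Q_k$. Lemma C.2(a) and (c) now give

$$\frac{\Delta(T)}\lambda\le\mathcal R+(2+\varepsilon)(\log4)\sum_{k\le K}k\,q_k+C_\varepsilon\Big(K^{7/4}+\sum_{k\le K}N_k\Big).\tag{C.7}$$

For (T2:1), take $\varepsilon=1$ and use (C.5), (C.6), and $\sum_{k\le K}kq_k\le K^{1/4}\sum_{k\le K}k^{3/4}q_k$. The error term is $O(K^{7/4}+K^{1/4}\sigma(T))$, as required.

For (T2:3), we have $N_k=0$, $q_k\le1$, and $\mathcal R=O(K^{3/2})$ by Lemma C.1(d). Thus, (C.7) gives $\Delta(T)/\lambda\le(1+\frac\varepsilon2)\log T+C_\varepsilon K^{7/4}$ for every $\varepsilon>0$.

For (T2:4), inequality (C.3) gives $\sum_{k\le K}N_k\le C(K^2+V(T)^-)$. Substituting this bound, (C.6), and $q_k\le1$ into (C.7) completes the proof. ∎

## Appendix D: On the Lower Bounds of Regret (Theorem 3)

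We compare the true law of the public history with a reference law that carries no fine information about $m$. Low regret forces the divergence between these laws to be large, while each bet contributes to the divergence at most in proportion to its cost.

For (T3:1), let $\beta=1$. For (T3:2), let $\beta=\min\{\operatorname{artanh}\gamma,1\}$. For each of these two values, each $\psi\in\Psi$, and each rational $x\in[0,1]$, define a reference law $R$ as follows. The market maker follows $\pi$, and bet $t$ has conditional mean $\tanh(\beta\psi(s_t-x))$. There are countably many reference laws, and none depends on $F$.

*Step 1: the exceptional set.* Let $\bar s_j$ be the average of the first $2^j$ lines, and let

$$E_j(m)=\{|\bar s_j-m|\le j2^{-j/2}\}.$$

For each reference law, Fubini's theorem gives $\int_0^1R(E_j(m))\,dm\le2j2^{-j/2}$. Hence, the set of $m$ with $R(E_j(m))>j^32^{-j/2}$ has Lebesgue measure at most $2/j^2$. By the Borel–Cantelli lemma and countability, there is a null set $\mathcal N$ such that, for every $m\notin\mathcal N$ and every reference law,

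$$R(E_j(m))\le j^32^{-j/2}\quad\text{for all large }j.\tag{D.1}$$

*Step 2: low regret requires information.* Fix $F$ with median $m\notin\mathcal N$, and fix strategies $\xi_T$ with $V(T)^-=o(\log T)$. For (T3:1), take $\xi_T=\xi_\emptyset$. It suffices to consider a sequence of horizons along which $\Delta(T)\le C'\log T$ for some finite $C'$. Along this sequence, (2.2) gives $N(T)+Q(T)=O(\log T)$.

Let $j=\lfloor\log_2T\rfloor$. By (A.1) and Jensen's inequality, $\mathbb E(\bar s_j-m)^2=O(j2^{-j})$. Therefore, $\mathbb P(E_j(m))\ge1-O(1/j)$.

Let $\mathrm{KL}_T$ be the divergence of the true law of $(s_t,d_t)_{t\le T}$ from a fixed reference law. The data processing inequality and (D.1) imply

$$\mathrm{KL}_T\ge\mathbb P(E_j(m))\log\frac1{R(E_j(m))}-\log2\ge\Big(\frac12-o(1)\Big)\log T.\tag{D.2}$$

*Step 3: information in one bet.* Fix a rational $\varepsilon\in(0,\frac14]$. Apply Lemma A.2 with $\eta=\varepsilon^2$, choose a rational $x\in[0,1]$ with $|x-m|\le r$, and use the corresponding reference law. Then $h_t=\psi(s_t-x)$ lies between $0$ and $g_t=g(s_t)$, and $|h_t-g_t|\le\varepsilon^2$.

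The lines have the same conditional distribution under both laws. By the chain rule and the convexity of $D$ in its first argument,

$$\mathrm{KL}_T\le\mathbb E\sum_{t\le T}\Big[\mathbb I\{a_t\ne0\}\,D\big(a_t\|\tanh(\beta h_t)\big)+\mathbb I\{a_t=0\}\,D\big(g_t\|\tanh(\beta h_t)\big)\Big].\tag{D.3}$$

For $d=\pm1$, we have $\log(1+d\tanh y)=dy-\log\cosh y$. Thus, an informed bet contributes

$$\log\big(2\cosh(\beta h_t)\big)-\beta a_th_t\le\big[\log(2\cosh\beta)-\beta\gamma+\varepsilon\big]-\beta(a_tg_t-\gamma).\tag{D.4}$$

Since $\log\cosh y\le y^2/2$ and $g_th_t\ge h_t^2$, a myopic bet contributes

$$D(g_t\|0)-\beta g_th_t+\log\cosh(\beta h_t)\le D(g_t\|0)-\Big(\beta-\frac{\beta^2}2\Big)h_t^2.\tag{D.5}$$

By (2.1), the right side of (D.5) is always at most $g_t^2\log2$.

If $\beta\ge\frac12$, it is also at most $(\frac12+\varepsilon)g_t^2$. For $|g_t|\le\varepsilon$, this follows from (2.1). For $|g_t|>\varepsilon$, we have $|h_t|\ge\frac34|g_t|$ and $\beta-\beta^2/2\ge\frac38$, so the right side is at most $(\log2-\frac{27}{128})g_t^2\le\frac12g_t^2$.

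*Step 4: proof of (T3:1).* Here $\beta=1$ and all bets are myopic, so $\mathrm{KL}_T\le(\frac12+\varepsilon)Q(T)$. Combine this with (D.2) and $\Delta(T)=\lambda Q(T)$, and let $\varepsilon\downarrow0$.

*Step 5: proof of (T3:2).* Let $\Lambda=\max\{\frac12,H(\gamma)/\gamma\}$, so that $\kappa(c)=\lambda/(2\Lambda)$. Since $\tanh\beta\le\gamma$,

$$\log(2\cosh\beta)-\beta\gamma\le\log(2\cosh\beta)-\beta\tanh\beta=H(\tanh\beta)\le\Lambda\gamma .$$

The last inequality is immediate if $\tanh\beta=\gamma$. Otherwise, $\beta=1$ and $\gamma>\tanh1>0.76$, and it holds because $H(\tanh1)<0.37<\gamma/2$.

Next, (D.5) is at most $(\Lambda+\varepsilon)g_t^2$. Step 3 shows this when $\beta\ge\frac12$. When $\beta<\frac12$, we have $\gamma<\frac12$, and (2.1) gives $\Lambda\ge(1-\gamma^2)(\log2)/\gamma>\log2$.

With $\Lambda'=\Lambda+\varepsilon/\gamma$, inequalities (D.3)–(D.5) therefore yield

$$\mathrm{KL}_T\le\Lambda'\big(\gamma N(T)+Q(T)\big)-\beta U(T).$$

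By (2.2), (D.2), and $U(T)^-=o(\log T)$,

$$\frac{\Lambda'}{\lambda}\,\Delta(T)\ge\mathrm{KL}_T+(\Lambda'+\beta)\,U(T)\ge\Big(\frac12-o(1)\Big)\log T.$$

Letting $\varepsilon\downarrow0$ gives $\liminf_T\Delta(T)/\log T\ge\lambda/(2\Lambda)=\kappa(c)$. ∎
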